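\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\n}{\mathbf{not}}
\newcommand{\lar}{\leftarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A structural classification of logic programs\\
with monotone abstract constraint atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the arrangement of atoms in clauses governs the cost of
reasoning with monotone abstract constraints. Our first three results concern
{\em simple} programs, in which the head, the positive body and the negative
body of a clause have disjoint atom sets; one-atom choices and assumptions may
be added freely. (1) For every incidence graph, the worst-case number of
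constraint evaluations needed to decide whether a stable model exists is given
by an explicit graph invariant, up to a polynomial in that invariant and the
size of the graph. (2) For bounded treewidth, the same holds for the running
time. (3) For every class of incidence graphs closed under subgraphs and path
shortening, with constraints given by monotone circuits, the problem is
polynomial if the treewidth and the {\em flower number} are bounded, and
NP-hard otherwise. (4) For Horn programs with any prescribed head and body atom
sets, the number of evaluations is $2^{\Theta(\nu)}$ up to polynomial factors,
where $\nu$ is computable by maximum matching. The lower bounds on evaluations
are unconditional and hold for randomized algorithms.
\end{abstract}

\section{Introduction}

Marek, Niemel\"a and Truszczy\'nski \cite{mnt} showed that the semantic theory
of normal logic programs survives when atoms are replaced by arbitrary monotone
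constraints. Their formalism covers programs with weight atoms \cite{sns}, and
Liu and Truszczy\'nski \cite{lt} extended completion and loop formulas to it.
The theory uses nothing about a constraint except its monotonicity. It therefore
suggests a solver that accepts any monotone constraint, given only a procedure
that evaluates it. Solvers for programs with external sources have an interface
of this kind \cite{efkr}.

In this paper we ask when such a solver can be efficient. A Horn program with
atomic heads needs only a bottom-up computation, however complicated its body
constraints are. With constraints in the heads, computations become
nondeterministic, and a single constraint may have to be evaluated on
exponentially many sets. We want to tell these cases apart by looking only at
where the atoms occur.

The answer is in terms of {\em flowers}. A petal at a clause is a path in the
incidence graph that avoids the clause and joins two of its atoms. A flower is a
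family of petals with no atom in common. Let $\varphi(G)$ be the largest size of
a flower in the graph $G$. The requirement that true atoms be supported adds a
second obstruction, measured by a number $\sigma(G)\le n^{\varphi(G)}$, where
$n$ is the number of vertices. Put $\omega(G)=2^{\varphi(G)}\sigma(G)$. For
simple programs, with one-atom choices and assumptions allowed, we prove the
following.
\begin{enumerate}
\item For every $G$ with at least one clause, $(n\omega(G))^{O(1)}$ evaluations
suffice to find a stable model or to show that none exists, and
$\omega(G)^{1/4}/3$ are necessary (Theorem \ref{t:stable}).
\item For bounded treewidth, the upper bound holds for the running time as well
(Theorem \ref{t:time}).
\item On a class of graphs closed under subgraphs and path shortening, with
constraints given by monotone circuits, the problem is polynomial if the
treewidth and $\varphi$ are bounded, and NP-hard otherwise (Theorem
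\ref{t:dich}).
\end{enumerate}
For Horn programs we obtain a finer result, which distinguishes heads from
bodies and does not need simplicity (Theorem \ref{t:horn}). None of the upper
bounds on evaluations depends on how many minimal sets a constraint has.

The closest earlier work is by Pichler, R\"ummele, Szeider and Woltran
\cite{prsw}. Bounded incidence treewidth makes ordinary programs tractable
\cite{gpw}. They showed that this fails for weight constraints, and they
recovered tractability by also bounding the numbers in the constraints. Abstract
constraints have no numbers to bound, and our conditions concern the graph
alone. The model for a classification of this kind is Grohe's theorem on
constraint satisfaction \cite{grohe}; succinctly represented and propagated
constraints were studied in \cite{cg,gj}. We know of no earlier classification
for monotone constraints given by evaluation procedures.

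Several of our tools are borrowed. Flowers and Gallai's theorem \cite{gallai}
are used together in work on feedback vertex sets \cite{thomasse}. Our signed
petals are closed resolution paths in the sense of \cite{vg}. The step from
short certificates to few evaluations adapts the halving argument of
\cite{heg,hprw}.

\section{Basic concepts and examples}
\label{s:basic}

A {\em monotone constraint atom} $C(X)$ consists of a finite set $X$ of atoms
and an upward closed family $C$ of subsets of $X$, possibly empty. A set $M$
satisfies it if $M\cap X\in C$. Conjunctions and disjunctions of such atoms are
again of this kind, so we write every clause $r$ as
\[
H_r(X_r)\lar B_r(Y_r),\ \n(C_r(Z_r)).
\]
An omitted $H_r$ or $C_r$ is always false, an omitted $B_r$ is always true, and
the corresponding atom set is empty. We write $kX$ for ``at least $k$ atoms of
$X$'' and $a$ for $1\{a\}$. A program is a finite list of clauses. It is {\em
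Horn} if every $C_r$ is omitted.

For a model $M$ of a program, put $M_0=\emptyset$ and
\begin{equation}
\label{e:can}
M_{j+1}=M\cap\bigcup\{X_r\colon M_j\models B_r(Y_r),\ M\not\models C_r(Z_r)\}.
\end{equation}
This increasing sequence is the {\em canonical computation} of the reduct. We
use two facts from \cite{mnt}. First, $M$ is stable if and only if
$M=\bigcup_j M_j$. Second, for a Horn program $\bigcup_j M_j$ is always a stable
model. In particular, a Horn program with a model has a stable model.

The {\em shape} of a program is the list of triples $(X_r,Y_r,Z_r)$. Its {\em
size} is the number of atoms plus the number of clauses. In the {\em oracle
model} an algorithm is given the shape. It learns about the constraints by {\em
calls}, each of which asks whether one set satisfies one constraint atom.
Randomized algorithms may err with probability $1/3$.

An {\em incidence graph} is a bipartite graph whose two sides are called atoms
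and clauses. In the incidence graph of a program, the neighborhood $N(r)$ of a
clause $r$ is $X_r\cup Y_r\cup Z_r$.

\begin{definition}
A program is {\em simple} if $X_r$, $Y_r$ and $Z_r$ are pairwise disjoint for
every $r$. The {\em unit clauses} are the choices $0\{a\}\lar$ and the
assumptions $\lar a$ and $\lar\n(a)$. They are given explicitly, each at most
once. A program {\em fits} an incidence graph $G$ if it is simple and its
incidence graph, with the unit clauses removed, is a subgraph of $G$.
\end{definition}

\begin{definition}
Let $r$ be a clause of an incidence graph $G$.
\begin{enumerate}
\item A {\em petal} at $r$ is a path in $G-r$ between two distinct atoms of
$N(r)$. A {\em flower} at $r$ is a family of petals at $r$, no two of which
share an atom. They may share clauses. The {\em flower number} $\varphi(G)$ is
the largest size of a flower at any clause.
\item A {\em spider} at $r$ consists of an atom, its {\em center}, and at least
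two nontrivial paths in $G-r$, its {\em legs}. The legs lead from the center to
atoms of $N(r)$ and meet only in the center. We write $\sigma(G)$ for the
largest product of the numbers of legs in a family of vertex-disjoint spiders at
one clause. The empty product is $1$.
\item We put $\omega(G)=2^{\varphi(G)}\sigma(G)$.
\end{enumerate}
\end{definition}

Every spider contains a petal, so $\sigma(G)\le n^{\varphi(G)}$ for a graph with
$n$ vertices. Neither $\varphi$ nor $\sigma$ increases when we pass to a
subgraph or add unit clauses.

\begin{example}
\label{x:wind}
Consider the Horn program
\[
H(\{x_1,x_1',\dots,x_k,x_k'\})\lar\ ,\qquad \lar 2\{x_i,x_i'\}\quad(1\le i\le k).
\]
Its incidence graph is a {\em windmill}: $k$ cycles of length four through one
clause. It has treewidth $2$ and flower number $k$. The program has a model if
and only if $H$ holds for one of the $2^k$ sets with one atom from each pair.
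These sets form an antichain, so monotonicity does not relate the values of $H$
on them.

We can merge the $k$ clauses with empty heads into a single clause. The
incidence graph is then $K_{2,2k}$, with two clauses, and the same remarks apply.
\end{example}

\begin{example}
If deleting $k$ atoms turns $G$ into a forest, then $\varphi(G)\le k$, whatever
the sizes of the clauses. If every clause has at most three atoms, then
$\varphi(G)\le1$, whatever the treewidth.

Some restriction such as simplicity is needed. The program consisting of
$a\lar B(Y),\n(C(Y))$ and $\lar\n(a)$, with a choice for every atom of $Y$, has
an acyclic incidence graph. Yet it asks whether $B\not\subseteq C$, and deciding
this takes exponentially many calls.
\end{example}

\section{Tests and frontiers}
\label{s:front}

It is convenient to make all conditions upward closed. With a constraint atom
$C(X)$ we associate two {\em tests}, $C^+$ and $C^-$, whose {\em points} are the
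subsets of $X$. The test $C^+$ accepts $p$ if $p\in C$. The test $C^-$ accepts
$p$ if $X\setminus p\notin C$. Thus a point of $C^+$ lists true atoms, and a
point of $C^-$ lists false ones.

The following setting covers both models and stable models. There are
$\tau\ge1$ tests, each on at most $n$ atoms, and a known finite set of {\em
witnesses}. A witness {\em uses} some of the tests and assigns one point to each
of them. A {\em valuation} gives every test an upward closed family of accepted
points. We do not require any relation between the families given to $C^+$ and
$C^-$. A witness is {\em valid} if all its points are accepted.

\begin{definition}
Fix a valuation and a test $t$. Consider the witnesses that use $t$ and whose
points at all other tests are accepted. The {\em frontier} of $t$ is the set of
inclusion-maximal points that these witnesses assign to $t$.
\end{definition}

If all other tests were known, it would be enough to evaluate $t$ on its
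frontier. But all tests are unknown, and each frontier depends on the other
tests. The next result shows that this circularity costs only a polynomial.

\begin{proposition}
\label{p:halve}
Suppose that under every valuation every frontier has at most $f$ points, where
$f\ge1$. Then $O(n\tau^3f^2)$ calls to an unknown valuation suffice to find a
valid witness or to show that none exists.
\end{proposition}
\begin{proof}
A list of pairs $(t,q)$ {\em covers} $(t,p)$ if it contains some $(t,q)$ with
$p\subseteq q$. A {\em refutation} is a list, with at most $f$ pairs for each
test, that covers at least one pair of every witness. If a valuation rejects all
pairs of a refutation, it has no valid witness.

We claim that the converse holds. Take a valuation without a valid witness and
process the tests one at a time. When we reach $t$, its family is still the
original one. It rejects all points of the current frontier of $t$, since
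otherwise some witness would be valid. Record these points, and change $t$ so
that it rejects exactly their subsets. There is still no valid witness. At the
end the recorded pairs form a refutation, and the original valuation rejects all
of them. This proves the claim.

The algorithm maintains a set $\mathcal R$ of refutations. Initially it contains
all of them, so $|\mathcal R|\le(2^n+1)^{\tau f}$. While $\mathcal R$ is
nonempty, form the auxiliary valuation that rejects $(t,p)$ exactly when at least
$|\mathcal R|/\tau$ members of $\mathcal R$ cover $(t,p)$. Its families are upward
closed. A witness has at most $\tau$ pairs, and each member of $\mathcal R$
covers one of them. So the auxiliary valuation has no valid witness.

By the claim, the auxiliary valuation rejects all pairs of some refutation. Call
the oracle on these pairs. If it rejects all of them, there is no valid witness
and we stop. If it accepts $(t,p)$, delete from $\mathcal R$ all members that
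cover $(t,p)$. This deletes at least a fraction $1/\tau$ of $\mathcal R$. Hence
there are $O(n\tau^2f)$ rounds, each with at most $\tau f$ calls.

Suppose that $\mathcal R$ becomes empty. Consider the valuation that accepts just
the supersets of the points found to be accepted. It accepts a pair of every
refutation, so by the claim it has a valid witness. We can find this witness
without further calls, and it is valid for the oracle as well.
\end{proof}

Our lower bounds rest on two elementary lemmas.

\begin{lemma}
\label{l:needle}
Fix all constraints of a program but one, and let $t$ be a test of the remaining
constraint. Let $\mathcal N$ be an antichain of points of $t$. Suppose that the
answer to a decision problem is ``yes'' exactly when $t$ accepts a member of
$\mathcal N$. Then every randomized algorithm needs at least $|\mathcal N|/3$
calls in the worst case.
\end{lemma}
\begin{proof}
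Let $t$ reject exactly the subsets of members of $\mathcal N$. The answer is
``no''. Accepting in addition one $p\in\mathcal N$ preserves upward closure and
changes the answer. So on the first instance the algorithm must ask about each
$p\in\mathcal N$ with probability at least $1/3$.
\end{proof}

Consider a multigraph that is the union of $k$ edge-disjoint trails. Assume that
each trail has length at least two and joins two vertices of degree one, which
we call {\em tips}. A {\em star} consists of a center that is not a tip and at
least two paths from the center to tips. These paths, its {\em legs}, meet only
in the center.

\begin{lemma}
\label{l:stars}
Such a multigraph contains vertex-disjoint stars with at least $k$ legs in total.
\end{lemma}
\begin{proof}
In each component take a spanning tree, rooted at a vertex that is not a tip.
While the tree has two tips, choose a lowest vertex with at least two tips below
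it. The subtree of each of its children has at most one tip, so the paths from
this vertex to the tips below it form a star. Record the star and delete the
whole subtree. At most one tip of the component is left unused. Every component
has at least two tips, so at least half of the $2k$ tips are used.
\end{proof}

\section{Horn programs}
\label{s:horn}

In this section we study the existence of models. For Horn programs this is the
same as the existence of stable models. The atom sets of a clause may overlap,
and no unit clauses are added.

A set $M$ satisfies a clause $r$ if and only if it passes one of the tests
$H_r^+$, $B_r^-$, $C_r^+$. We give these tests the literal sets
\[
L(H_r^+)=X_r,\qquad L(B_r^-)=\{\neg a\colon a\in Y_r\},\qquad L(C_r^+)=Z_r,
\]
and write $L(r)$ for their union. We identify the point of $M$ at a test $t$ with
the set of literals of $L(t)$ that are true in $M$.

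\begin{definition}
Let $t$ be one of these three tests of a clause $r$. A {\em signed petal} at $t$
is a sequence $\ell_0,\dots,\ell_s$, with $s\ge1$, of literals on distinct atoms
such that
\begin{enumerate}
\item $\ell_0$ and $\neg\ell_s$ belong to $L(t)$, and
\item for $1\le j\le s$ there is a clause $r_j\ne r$ with
$\neg\ell_{j-1},\ell_j\in L(r_j)$.
\end{enumerate}
Let $\nu_t$ be the largest number of atom-disjoint signed petals at $t$. For a
shape $\Sigma$, put $\nu(\Sigma)=\max_t\nu_t$.
\end{definition}

A signed petal is a way in which the other clauses could prevent two literals of
$t$ from being true together. If an inner literal or its negation belongs to
$L(t)$, then a proper segment is already a signed petal. So we need only consider
signed petals without such inner literals.

\begin{example}
Suppose that a Horn shape has at most one atom in each head. A head test then has
no signed petal. A sequence that starts at a body test consists of negative
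literals only, so it cannot end as required. Thus $\nu=0$, even if $\varphi$ is
large. By symmetry, $\nu=0$ also for Horn shapes with at most one atom in each
body.
\end{example}

The next lemma is a Gallai-type theorem for alternating paths. For the
surrounding theory see \cite{gk}, and for a version for bidirected graphs see
\cite{nickel}. We give a direct proof from the Tutte--Berge formula
\cite{schrijver}. It states that the maximum size of a matching in a graph
$\Gamma$ is the minimum, over vertex sets $U$, of
$|U|+\sum_K\lfloor|K|/2\rfloor$, where $K$ ranges over the components of
$\Gamma-U$.

\begin{lemma}
\label{l:match}
The number $\nu_t$ is computable in polynomial time, and some set of at most
$2\nu_t$ atoms meets every signed petal at $t$.
\end{lemma}
\begin{proof}
Form a graph $\Gamma$. Its vertices are the negations of the literals in $L(t)$,
which we call {\em exposed}, and both literals of every other atom. Join two
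literals on distinct atoms if they lie in a common set $L(r')$ with $r'\ne r$.
Also join every complementary pair of vertices. The latter edges form a matching
$F$. The signed petals under consideration correspond to the $F$-augmenting
paths. So a maximum matching has size $|F|+\nu_t$, which proves the first claim.

Let $U$ attain the minimum in the Tutte--Berge formula. Let $u$ be the number of
exposed vertices in $U$ plus the number of edges of $F$ inside $U$. Call a vertex
of a component $K$ of $\Gamma-U$ an {\em entrance} if it is exposed or is matched
by $F$ into $U$. Let $K$ have $g_K$ entrances. Subtracting $|F|$ from the formula
gives
\[
\nu_t=u+\sum_K\lfloor g_K/2\rfloor .
\]
Let $A$ consist of the $u$ atoms just counted and, for each $K$ with an entrance,
the atoms of all its entrances but one. Then $|A|\le2\nu_t$.

Suppose that an augmenting path avoids the atoms of $A$. It starts at the only
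available entrance of a component. Having used that entrance, it can leave the
component only along an edge outside $F$, which leads into $U$. From there it
must follow an edge of $F$ to the only available entrance of another component,
and the same reasoning applies again. So the path never reaches a second exposed
vertex, a contradiction.
\end{proof}

\begin{lemma}
\label{l:join}
Let $t$ be a test of $r$, and let $A$ meet every signed petal at $t$. Suppose that
$M'$ and $M''$ agree on $A$ and, under some valuation, satisfy all clauses other
than $r$. Then some $M$ satisfies these clauses and makes true every literal of
$L(t)$ that is true in $M'$ or in $M''$.
\end{lemma}
\begin{proof}
Let $D$ be the set of literals true in $M''$ and false in $M'$. For
$\ell,\ell'\in D$, draw an arc from $\ell$ to $\ell'$ if
$\neg\ell,\ell'\in L(r')$ for some $r'\ne r$. Let $D'$ be the set of literals
reachable from $D\cap L(t)$. Obtain $M$ from $M'$ by making the literals of $D'$
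true.

Let $r'\ne r$. If no literal of $L(r')$ was made false, then $M$ satisfies $r'$
because $M'$ does. Otherwise $D\cap L(r')\subseteq D'$. Then every literal of
$L(r')$ true in $M''$ is true in $M$, and again $M$ satisfies $r'$.

All literals of $D\cap L(t)$ are true in $M$. Suppose that a literal of $L(t)$ was
made false. A shortest path from $D\cap L(t)$ to its negation has at least one
arc, as $L(t)$ is consistent. It uses distinct atoms, as $D$ is consistent. So it
is a signed petal that avoids $A$, a contradiction.
\end{proof}

\begin{theorem}
\label{t:horn}
Let $\Sigma$ be a nonempty shape of size $n$, and let $\nu=\nu(\Sigma)$. For
programs of shape $\Sigma$, $O(n^4\,16^{\nu})$ calls suffice to find a model or to
show that none exists. Every randomized algorithm that decides whether a model
exists needs at least $2^{\nu/9}/3$ calls in the worst case. If all sets $Z_r$
are empty, both bounds hold for stable models of Horn programs of shape $\Sigma$.
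\end{theorem}
\begin{proof}
Let a witness be a set $M$ together with a choice of one of the three tests of
each clause. By Lemmas \ref{l:match} and \ref{l:join}, a frontier has at most one
point for each assignment to $A$, so at most $4^\nu$ points. Proposition
\ref{p:halve} gives the upper bound. For a Horn program, (\ref{e:can}) turns a
model into a stable model with $O(n^2)$ further calls.

If $\nu=0$, the lower bound only says that one call is needed. Otherwise take
$\nu$ atom-disjoint signed petals at a test $t$ of a clause $r$. Form a multigraph
whose vertices are the clauses $r_j$ used by these petals, together with two new
tips $r_0$ and $r_{s+1}$ for each petal. The atom of $\ell_j$ is an edge between
$r_j$ and $r_{j+1}$. Label its two ends $\ell_j$ and $\neg\ell_j$, respectively.
Labels at a clause $r'$ belong to $L(r')$, and labels at tips belong to $L(t)$.

Take the stars given by Lemma \ref{l:stars}. In a star with $c$ legs, at least
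$c/3$ of the labels at the center belong to one test. Pair up as many of these
legs as possible. If this gives no pair, pair any two legs. In either case we get
at least $c/9$ pairs. Altogether we obtain $q\ge\nu/9$ paths between tips.

At each inner vertex of each path, impose the disjunction of the two labels that
the path has there. A clause receives either several disjunctions within one
test, or at most one disjunction. We can choose its constraints to express
exactly these conditions:
\begin{itemize}
\item If all the labels belong to one test, that test checks the disjunctions and
the other two reject everything.
\item If a single disjunction is divided between two tests, each of them checks
its own label and the third rejects everything.
\item If there is no disjunction, the head test accepts everything and the other
two reject everything.
\end{itemize}
Finally, let the two tests of $r$ other than $t$ reject everything. If all sets
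$Z_r$ are empty, the resulting program is Horn.

Each path is a chain of implications. It prevents its two tip labels from being
true together, and it allows either one to be true. The paths have no atom in
common, and the remaining literals of $L(t)$ are unconstrained. Hence the program
has a model if and only if $t$ accepts one of the $2^q$ points that omit exactly
one tip label of each path. Lemma \ref{l:needle} completes the proof.
\end{proof}

\section{Stable models of programs with negation}
\label{s:stable}

For programs with negation, a witness must also record a derivation.

\begin{definition}
A {\em trace} consists of a set $M$ of atoms, a linear order $\prec$ on all atoms
and clauses, and a {\em status} for each clause $r$. The status is {\em fired},
$B_r^-$ or $C_r^+$. Every $a\in M$ must be {\em supported}, that is, $a\in X_r$ for
some fired clause $r\prec a$.

A clause with status $B_r^-$ uses that test at the point $Y_r\setminus M$. A
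clause with status $C_r^+$ uses that test at $M\cap Z_r$. A fired clause uses
\[
H_r^+\ \text{at}\ M\cap X_r,\qquad
B_r^+\ \text{at}\ \{a\in M\cap Y_r\colon a\prec r\},\qquad
C_r^-\ \text{at}\ Z_r\setminus M .
\]
\end{definition}

\begin{proposition}
\label{p:trace}
A set $M$ is a stable model of a program if and only if it is the set of atoms of
a trace that is valid for the constraints of the program.
\end{proposition}
\begin{proof}
Let $M$ be stable. Fire the clauses whose bodies hold in $M$, and give every other
clause a status that explains why its body fails. For $j=0,1,\dots$, list the
fired clauses whose positive body first holds in $M_j$, and then the atoms of
$M_{j+1}\setminus M_j$. List everything else at the end. This trace is valid.

Conversely, in a valid trace every clause passes $H_r^+$, $B_r^-$ or $C_r^+$, so
$M$ is a model. By induction along $\prec$, every atom of $M$ enters the sequence
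(\ref{e:can}).
\end{proof}

We bound frontiers in a form that will also serve for dynamic programming. Fix
the shape of a simple program, its incidence graph $G$, and a valuation. Let
$W\subseteq U$ be sets of vertices such that all neighbors of $U\setminus W$ lie
in $U$.

A {\em partial trace} on $(U,W)$ specifies $M$, the statuses and the order on $U$
only, together with a set $E\subseteq M\cap W$ of {\em declared} atoms. All atoms
of $(M\setminus W)\cup E$ must be supported within $U$, and all points of the
clauses in $U\setminus W$ must be accepted. The {\em state} of a partial trace
consists of $E$ and the restrictions of $M$, the statuses and the order to $W$.
Its {\em profile} is the list of the points used by the clauses in $W$, each
restricted to the atoms of $U$. We compare profiles with the same state by
inclusion in every coordinate.

We use Gallai's theorem \cite{gallai}. Let $T$ be a set of vertices of a graph,
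and consider the paths with two distinct ends in $T$. If at most $q$ of them are
pairwise vertex-disjoint, then some set of at most $2q$ vertices meets them all.

\begin{lemma}
\label{l:profile}
For every $k\ge1$ there is a constant $c_k$ such that, if $|W|\le k$, every state
has at most $(2\omega(G))^{c_k}$ maximal profiles.
\end{lemma}
\begin{proof}
Write $\varphi=\varphi(G)$ and $\sigma=\sigma(G)$. Let $R$ be the set of clauses in
$W$, and let $T$ be the set of their neighbors in $U$.

\smallskip\noindent
{\em Step 1: a separator.} Consider atom-disjoint paths in $G[U]-R$ with two
distinct ends in $T$. At most $\varphi$ of them have both ends in a given set
$N(r)$. For distinct $r,r'\in R$, at most $2\varphi+1$ of them join $N(r)$ to
$N(r')$. Indeed, any two such paths, together with $r'$, contain a petal at $r$.
So there are at most $k^2(2\varphi+1)$ paths in all. For the same reason, $r$ and
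$r'$ have at most $2\varphi+1$ common neighbors.

Apply Gallai's theorem to the graph on the atoms of $U$ in which two atoms are
adjacent if they share a clause of $U\setminus R$. Add to the resulting set the
atoms of $W$ and all atoms of $U$ with two neighbors in $R$. We obtain a set $A$
of atoms with
\[
|A|\le k+3k^2(2\varphi+1).
\]
Every component of $G[U]-R-A$ contains at most one atom of $T$, and that atom has
just one neighbor in $R$. Call a component {\em active} if it contains such an
atom. Since the program is simple, an active component contributes at most one
bit to the profile, namely whether its atom belongs to one particular point.

\smallskip\noindent
{\em Step 2: combining partial traces.} Fix a state. In each partial trace,
choose a supporting clause for every atom of $A$ that is required to have one.
Let $\mathcal S$ be the set of active components that contain a chosen clause.
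The {\em signature} of the partial trace consists of
\begin{itemize}
\item the set $M\cap A$;
\item for each atom of $A\setminus W$, the gap of the order on $W$ in which it
lies, there being at most $k+1$ gaps;
\item the set $\mathcal S$ and the bits contributed by its members.
\end{itemize}
We claim that two profiles with the same signature have a common upper bound
among the profiles of the state.

Start with the first partial trace. Let $D$ be an active component whose bit is
set in the second partial trace but not in the first. Then $D\notin\mathcal S$.
Give $D$ the truth values and statuses it has in the second partial trace. Remove
its vertices from the order. Put each of them at the {\em end} of the gap that it
occupies in the second partial trace, keeping their relative order from that
trace.

The neighbors of $D$ lie in $A\cup R$, where the two partial traces have the same
truth values and statuses. A vertex of $A\cup R$ that precedes a vertex of $D$ in
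the second partial trace still precedes it. So the true atoms of $D$ are
supported, and the points of the clauses of $D$ contain those they have in the
second partial trace. No chosen supporting clause lies in $D$, so the conditions
outside $D$ still hold. The result is a partial trace with the same state. Its
profile has gained the bit of $D$ and is otherwise unchanged. The bits
contributed by the atoms of $A$ are determined by the state and the signature.
So repeating this for all such $D$ proves the claim.

It follows that there are at most as many maximal profiles as signatures.

\smallskip\noindent
{\em Step 3: counting the sets $\mathcal S$.} Assign every active component that
has a neighbor in $A$ to one such neighbor, its {\em owner}. Let $a$ own $s_a$
components, and choose the assignment so as to maximize
\[
\Pi=\prod_{a\in A}(s_a+1).
\]
If a component owned by $b$ is adjacent to $a$, then $s_b\le s_a+1$. Otherwise,
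giving it to $a$ would increase $\Pi$.

Let $m_b$ be the number of members of $\mathcal S$ owned by $b$. Since
$|\mathcal S|\le|A|$, there are at most $4^{|A|}$ vectors $(m_b)$. Each vector
comes from at most $\prod_b s_b^{m_b}$ sets. Moreover, the members of any set
$\mathcal S$ that occurs can be matched to distinct adjacent atoms of $A$, namely
to atoms that they support. The inequality above then gives
$\prod_b s_b^{m_b}\le\Pi$. So at most $4^{|A|}\Pi$ sets $\mathcal S$ occur.

For each $a\in A$, choose a clause of $R$ that is adjacent to the largest number
$s_a'$ of the components owned by $a$. Then $s_a+1\le2k\max(s_a',1)$. If
$s_a'\ge2$, paths from $a$ through these components form a spider with $s_a'$ legs
at the chosen clause. These spiders are vertex-disjoint, and they are at no more
than $k$ clauses. Hence $\Pi\le(2k)^{|A|}\sigma^k$.

The number of signatures is therefore at most
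\[
2^{|A|}(k+1)^{|A|}\cdot4^{|A|}\Pi\cdot2^{|A|}
\le\bigl(32k(k+1)\bigr)^{|A|}\sigma^k .
\]
Since $|A|=O(k^2(\varphi+1))$, the lemma follows.
\end{proof}

\begin{theorem}
\label{t:stable}
There is a constant $c$ with the following property. Let $G$ be an incidence
graph with $n$ vertices and at least one clause. For programs that fit $G$,
$(2n\omega(G))^{c}$ calls suffice to find a stable model or to show that none
exists. Every randomized algorithm that decides whether a stable model exists
needs at least $\omega(G)^{1/4}/3$ calls in the worst case.
\end{theorem}
\begin{proof}
Take the traces as witnesses. Let $t$ be a test of a clause $r$. Apply Lemma
\ref{l:profile} to the incidence graph of the program, with $U$ the set of all
vertices and $W=\{r\}$. There are three states. Suppose that a trace gives a
frontier point of $t$, and pass to a maximal profile above its profile. The other
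points of $r$ remain accepted, so the point at $t$ cannot grow. Thus every
frontier point is a coordinate of a maximal profile, and the frontier has at most
$3(2\omega(G))^{c_1}$ points. Propositions \ref{p:halve} and \ref{p:trace} give
the upper bound.

For the lower bound we give two constructions. In both, we omit the clauses of
$G$ that are not mentioned.

First, take a largest flower, at a clause $r$. By shortening its petals we may
assume that they have no inner atom in $N(r)$. Regard their atoms as edges
between clauses, with a new tip at each end of each petal, and apply Lemma
\ref{l:stars}. Pair up the legs of each star, discarding one leg if their number
is odd. This gives $q\ge\varphi(G)/3$ pairs. Let a leg have the atoms
$a_1,\dots,a_s$, in order from the tip to the center. Make the clause between
$a_j$ and $a_{j+1}$ into $a_{j+1}\lar a_j$. Make each center into $\lar B(Y)$,
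where $B$ says that the last atoms of two paired legs are both true. Make $r$
into $H(X)\lar$, where $X$ is the set of the first atoms of the legs.

This Horn program fits $G$. It has a stable model if and only if $H$ holds for one
of the $2^q$ sets with exactly one first atom from each pair. By Lemma
\ref{l:needle}, at least $2^{\varphi(G)/3}/3$ calls are needed.

Second, take spiders at a clause $r$ that attain $\sigma(G)$. For each center $b$
add the unit clause $\lar\n(b)$. Let a leg from $b$ have the further atoms
$a_1,\dots,a_s$, where $a_s\in N(r)$. Add a choice for each $a_j$, and make the
clauses on the leg into
\[
0\{b\}\lar a_1,\qquad \lar a_j,\n(a_{j+1})\quad(1\le j<s).
\]
Make $r$ into $\lar B(Y)$, where $Y$ is the set of the ends of the legs.

Each center needs support. So a stable model contains all atoms of at least one
leg of each spider, and any one leg of each spider suffices for support. A stable
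model therefore exists if and only if $B$ fails on one of the $\sigma(G)$ sets
with exactly one end from each spider. By Lemma \ref{l:needle}, at least
$\sigma(G)/3$ calls are needed.

Finally, $\max(2^{\varphi(G)/3},\sigma(G))\ge\omega(G)^{1/4}$.
\end{proof}

\section{Tractable classes of programs}
\label{s:time}

So far we have counted only calls. We now count all steps of an algorithm, a call
being one step.

\begin{theorem}
\label{t:time}
For every $w$ there are a constant $d_w$ and an algorithm with the following
property. Given a program that fits an $n$-vertex graph $G$ of treewidth at most
$w$, the algorithm finds a stable model, or shows that none exists, in
$(2n\omega(G))^{d_w}$ steps.
\end{theorem}
\begin{proof}
The incidence graph of the program has treewidth at most $\max(w,1)$. Compute a
tree decomposition of this width \cite{bod}. Put it in the usual form, in which
the root and the leaves have empty bags and every inner node introduces a vertex,
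forgets a vertex, or joins two nodes with equal bags.

For a node with bag $W$, let $U$ be the union of the bags in its subtree. We
compute the maximal profiles on $(U,W)$ for every state.
\begin{itemize}
\item To introduce a vertex, try every truth value or status for it and every
position in the order on the bag. All its neighbors in $U$ lie in the bag. So the
new profile is determined by the old profile and the new state. Any true atom of
the bag that is supported by a clause of the bag may now be declared.
\item To forget an atom, keep the entries in which it is false or declared.
\item To forget a clause, note that all its neighbors lie in $U$, so the profile
contains its full points. Call the oracle on them. Keep the entry if they are
accepted, and drop these coordinates.
\item To join, combine entries with the same truth values, statuses and order on
the bag. Take the union of the declared sets and the coordinatewise union of the
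profiles. The two underlying orders agree on the bag, so they have a common
linear extension.
\end{itemize}
Each rule produces only states and profiles of partial traces. Conversely, by
restricting a partial trace to the children we see that all of them would be
produced from complete tables. The rules are monotone in the profiles. So we may
discard the profiles that are not maximal after every step.

The number of states depends only on $w$. By Lemma \ref{l:profile}, all tables
have size polynomial in $2\omega(G)$. By Proposition \ref{p:trace}, the table at
the root is nonempty if and only if there is a stable model. Following the entries
back gives one.
\end{proof}

Together with Theorem \ref{t:stable}, this gives a criterion that needs no
complexity-theoretic assumption.

\begin{corollary}
Let $\mathcal G$ be any class of incidence graphs of bounded treewidth. In the
oracle model, the existence of a stable model of a program that fits
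$G\in\mathcal G$ can be decided in time polynomial in the size of $G$ if and only
if $\omega$ is polynomially bounded on $\mathcal G$.
\end{corollary}

To remove the assumption on treewidth, we turn to explicitly given constraints.
Let $u,v,v',u'$ be a path in which $v$ and $v'$ have degree two and $u$ is not
adjacent to $u'$. To {\em shorten} this path is to replace it by the edge $uu'$.
Call a class of incidence graphs {\em closed} if it is closed under isomorphism,
subgraphs and shortening. Closure under shortening prevents a hard graph from
being made easy by padding it with very long paths.

We use two known results. The first is the excluded grid theorem \cite{rs}, in
this form: if $J$ is planar and has maximum degree at most three, then every graph
of sufficiently large treewidth contains a subdivision of $J$. The second is that
satisfiability is NP-complete for CNF formulas whose incidence graph is planar
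and has maximum degree at most three \cite{mp}.

\begin{lemma}
\label{l:planar}
Let $\mathcal G$ be a closed class of unbounded treewidth. One of the two sides,
atoms or clauses, has the following property. For every planar graph $J$ of
maximum degree at most three, $\mathcal G$ contains the graph obtained by
subdividing each edge of $J$ once, with the vertices of $J$ on that side.
\end{lemma}
\begin{proof}
It is enough to find a side for each $J$ separately. Indeed, if each side failed
for some graph, both would fail for the disjoint union of these two graphs.

There are $3$-connected cubic planar graphs of arbitrarily large treewidth. So one
of them, $K$, has a vertex $z$ such that $K-z$ contains a subdivision of $J$.
Replace each vertex of $J$ by a copy of $K-z$, and attach the edges at that vertex
to distinct former neighbors of $z$. The resulting graph $J'$ is planar and has
maximum degree at most three. So a member of $\mathcal G$ contains a subdivision
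of $J'$, in which every vertex of $J'$ is an atom or a clause.

If some copy of $K-z$ consists of atoms only, we obtain a subdivision of $J$ in
which all vertices of $J$ are atoms. Otherwise, choose a clause in each copy. By
Menger's theorem, it is joined to $z$ in $K$ by three internally disjoint paths.
These paths give a subdivision of $J$ in which all vertices of $J$ are clauses. In
either case the edges of $J$ have become paths of even length. Delete everything
else and shorten these paths to length two.
\end{proof}

\begin{theorem}
\label{t:dich}
Let $\mathcal G$ be a closed class. Consider the programs that fit a member of
$\mathcal G$ and whose constraints are given by monotone Boolean circuits. If the
treewidth and $\varphi$ are both bounded on $\mathcal G$, then the existence of a
stable model can be decided in polynomial time. Otherwise the problem is NP-hard.
\end{theorem}
\begin{proof}
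If both parameters are bounded, apply Theorem \ref{t:time} to the incidence graph
of the program, and recall that $\omega\le(2n)^{\varphi}$.

Suppose that $\varphi$ is unbounded. Apply Lemma \ref{l:stars} to a flower with
$k^2$ petals, as in the proof of Theorem \ref{t:stable}. We get either $k$ disjoint
stars or one star with at least $k$ legs. Add the clause at which the flower sits,
take a subgraph and shorten paths. We obtain either a windmill with $k$ cycles or
the graph $K_{2,k}$ with two clauses. Hence $\mathcal G$ contains all windmills or
all these graphs $K_{2,k}$.

Given a CNF formula in the variables $x_1,\dots,x_k$, replace each $\neg x_i$ by a
new atom $x_i'$. Use the resulting monotone formula as $H$ in Example
\ref{x:wind}, in whichever of its two forms fits $\mathcal G$. This Horn program has
a stable model if and only if the formula is satisfiable.

Now suppose that the treewidth is unbounded. Take a CNF formula whose incidence
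graph $J$ is planar and has maximum degree at most three, and apply Lemma
\ref{l:planar}.

If the vertices of $J$ are atoms, add a choice for every variable $x$ and the unit
clause $\lar\n(b)$ for every disjunction $b$ of the formula. Represent a positive
occurrence of $x$ in $b$ by $0\{b\}\lar x$, and a negative one by
$0\{b\}\lar\n(x)$. Then $b$ can be supported exactly when the disjunction is
satisfied.

If the vertices of $J$ are clauses, the atoms are the occurrences of literals.
Represent a disjunction by $1X\lar$, where $X$ is the set of its occurrences.
Represent a variable by $\lar B(Y)$, where $Y$ is the set of its occurrences and
$B$ says that both a positive and a negative occurrence are true. This program is
Horn, and its models are the consistent selections of occurrences that meet every
disjunction.

In both cases the program fits a member of $\mathcal G$, and it has a stable model
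if and only if the formula is satisfiable.
\end{proof}

\section{Discussion}

An arbitrary constraint on $k$ atoms may have to be evaluated $2^k$ times even if
it is the only constraint of a program. Our results measure what monotonicity
saves. For Horn programs, the exponent $k$ is replaced by the number of disjoint
signed petals, up to a constant factor. For simple programs with negation and a
given incidence graph, flowers and spiders are the only obstructions to a small
number of evaluations. On closed classes, treewidth is the only further
obstruction to polynomial time.

Theorem \ref{t:time} applies to all monotone constraints that can be evaluated in
polynomial time. In particular, it applies to simple programs with one-sided
weight atoms whose non-negative weights are written in binary. It agrees with the
hardness result of \cite{prsw}: a weight atom with both a lower and an upper bound
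amounts to two monotone constraints on the same atoms. If they are put in one
clause, the program is not simple. If they are put in two clauses, they form a
large flower. Our lower bounds use the freedom to choose general monotone
constraints, so a special class of constraints may have further tractable cases.

Two questions remain open. The algorithm of Proposition \ref{p:halve} makes few
calls, but we do not bound its running time; one would like to match it with a
practical method based on a solver for ordinary programs. Also, Theorem
\ref{t:stable} takes the worst case over all ways of dividing the atoms of a clause
among its head and body, whereas Theorem \ref{t:horn} treats each division
separately. We do not have a classification of this finer kind for stable models
of programs with negation.

\end{document}
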